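# Minimax Dual Control of Positive Systems: The Value of Input Randomization for Finite Model Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input randomization recently led to an exact solution of the minimax dual control problem for a scalar positive system with unknown input sign. This paper asks how far randomization can lower the optimal $\ell_1$-gain from disturbance to state. We consider positive linear systems with $M\ge2$ candidate models, input constraints $|u|\le Ex$, and no input penalty. Let $\gamma_{\rm r}$ and $\gamma_{\rm d}$ be the optimal gains of randomized and deterministic policies. In every state dimension we prove
$$\gamma_{\rm d}\le 4M\gamma_{\rm r}^2\qquad\text{and}\qquad \gamma_{\rm d}\le 16M\gamma_{\rm r}\ln(4M\Delta\gamma_{\rm r}),$$
where $\Delta\ge1$ bounds the one-step disagreement between models. Examples of growing dimension attain the second bound up to an absolute constant for every $M$, and the first up to a logarithmic factor for $M=4$. For model sets $\{(A,B),(A,-B)\}$, the ratio $\gamma_{\rm d}/\gamma_{\rm r}$ is at most $64\ln(4\gamma_{\rm r})$ and can reach order $\ln\gamma_{\rm r}/(\ln\ln\gamma_{\rm r})^2$. In the original scalar problem, deterministic policies already attain the optimal gain.

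## 1 Introduction

A controller for an unknown plant uses one input for two purposes: regulating the state and finding out how the plant responds. This is the dual control problem of Feldbaum [3]. In its minimax version [4, 5], an adversary selects the model and the disturbance, and performance is measured by a worst-case gain.

Recent explicit solutions of this game use randomized inputs [6, 7, 8]. For positive systems, the deterministic problem was formulated in [2]. Bencherki, Meijer and Rantzer [1] then introduced randomization to convexify the Bellman recursion, and solved the scalar case with unknown input sign. They propose vector-valued systems and richer model sets as the next steps.

Allowing randomization changes the game, so it matters how much it changes the optimal gain. In the scalar quadratic problem with unknown sign, the optimal gain is attained deterministically [9, 6]. Ho [10, Remark 6] likewise finds no benefit in a scalar problem with a peak criterion. We show that the same holds for the gain in [1]. These scalar cases turn out to be unrepresentative. For positive systems of higher dimension the benefit is unbounded, even with one unknown sign, and we bound its largest possible size from both sides.

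The closest general result we know is due to Ben-David, Borodin, Karp, Tardos and Wigderson [11]. In request–answer games, a randomized algorithm that is $c$-competitive against adaptive online adversaries yields a deterministic $c^2$-competitive algorithm. Our game has a different form, since the adversary commits to a model in advance and its payment depends on the controller's inputs. Our upper bounds combine vector-valued continuation payoffs, as in Blackwell [12] and Aumann and Maschler [13], with the method of conditional expectations [14]. One construction uses reservoir sampling [15].

### 1.1 Contributions

All results concern finite model sets, constraints $|u|\le Ex$, and the $\ell_1$-gain without input penalty.

*(C1).* We prove two bounds on $\gamma_{\rm d}$ in terms of $\gamma_{\rm r}$ that do not depend on the numbers of states and inputs (Theorem 1).

*(C2).* For one unknown input sign and unrestricted dimension, we determine the largest ratio $\gamma_{\rm d}/\gamma_{\rm r}$ up to a factor of order $(\ln\ln\gamma_{\rm r})^2$ (Theorem 2).

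*(C3).* We show that the logarithmic bound has the right order for every $M\ge2$, and that the exponent in the quadratic bound cannot be lowered for four models (Theorems 3 and 4).

*(C4).* We show that certainty equivalence retains the scalar gain $1+2a$ under disturbances of either sign. This answers a question in [1, Section 5] (Proposition 1).

### 1.2 Organization

Section 2 defines the problem and motivates the constructions. Section 3 gives the general bounds, Section 4 treats sign uncertainty, and Section 5 examines the sharpness of the general bounds. Section 6 concludes. Appendices A and B contain auxiliary results, and Appendix C contains the main proofs.

## 2 Preliminaries and previous work

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the $\ell_1$-norm, and $\mathbf 1$ is the all-ones vector. Absolute values and inequalities of arrays are entrywise. We write $y^+=\max\{y,0\}$. The letter $c$ and the constants hidden in $O(\cdot)$ are positive absolute constants.

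### 2.2 Minimax dual control for positive systems

A *plant* consists of a model set $\mathcal M=\{(A_i,B_i)\}_{i=1}^M$, with $M\ge2$, and a matrix $E\ge0$ such that $A_i\ge|B_i|E$ for all $i$. Under model $i$,
$$x_{t+1}=A_ix_t+B_iu_t+w_t\ge0,\qquad u_t\in\mathcal U(x_t):=\{u:|u|\le Ex_t\}.$$
This is the input constraint of [16], and it includes the scalar constraint of [1]. The disturbance may have either sign, provided the state stays nonnegative.

A *randomized policy* is a sequence of Borel kernels that draw $u_t\in\mathcal U(x_t)$ given $(x_0,u_0,\dots,x_t)$. The model is fixed in advance. Each $w_t$ is a bounded Borel function of $(x_0,u_0,\dots,x_t,u_t)$, so the adversary sees the current input but no future randomness. Put
$$J_i^\gamma(\mu,x_0)=\sup_{N,\,w}\ \mathbb E\Big[\sum_{t=0}^N\|x_t\|-\gamma\sum_{t=0}^{N-1}\|w_t\|\Big].$$
Minimizing $\max_iJ_i^\gamma$ is Problem 1 of [1], with state weight $\mathbf 1$, input weight $0$ and disturbance weight $\gamma\mathbf 1$.

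A *deterministic policy* is any causal map from histories to admissible inputs. Its cost is the same supremum over disturbance sequences, without an expectation. Define
$$\gamma_{\rm r}=\inf\Big\{\gamma:\ \max_iJ_i^\gamma(\mu,0)<\infty\text{ for some randomized }\mu\Big\},$$
and define $\gamma_{\rm d}$ in the same way with deterministic policies. A large initial disturbance shows that both are at least $1$.

We call $A_ix+B_iu$ the *prediction* of model $i$. If the next state is $v$, the *residual* of this model is
$$\ell_i(x,u,v)=\|v-A_ix-B_iu\|.$$
Finally, $\Delta$ is the least number $\ge1$ such that any two predictions differ in norm by at most $\Delta\|x\|$, for all $x\ge0$ and $u\in\mathcal U(x)$.

### 2.3 Motivation and challenges

The following game shows why randomization can help against an adversary who sees every action.

**Example 1 (Renewing a guess).** A hidden sign is displayed at times $t=1,\dots,T$, and the adversary pays $2^t$ to falsify display $t$. The controller guesses the sign after the first display and may renew its guess after each later one. If the final guess is wrong and was made at time $\tau$, the controller loses $T2^\tau$.

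Against a deterministic controller, the adversary always displays the opposite of the current guess, and finally declares the last guess wrong. No display after $\tau$ was then false, so the loss exceeds $T/2$ times the payment.

Now let the controller copy display $t$ with probability $1/t$. Its final guess is a copy of any given display with probability $1/T$. The expected loss therefore equals the expected payment.

Two obstacles arise in turning such a game into a positive linear system.

1. The input set is convex. A deterministic controller can imitate a lottery by dividing the state among several actions.
2. The disturbance enters every coordinate. The randomized policy must tolerate interference with every part of the construction.

We address the first obstacle with tests whose informative signal the adversary can cancel cheaply when the state has been divided. We address the second by storing decisions in coordinates large enough that altering them pays for the resulting damage.

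## 3 General bounds on the value of randomization

**Theorem 1.** *For every plant with $M$ models and $\gamma_{\rm r}<\infty$, the following statements hold.*

*(i)* $\gamma_{\rm d}\le4M\gamma_{\rm r}^2$.

*(ii)* $\gamma_{\rm d}\le16M\gamma_{\rm r}\ln(4M\Delta\gamma_{\rm r})$.

*Proof.* See Appendix C.1. ∎

In particular, randomization is never needed to obtain a finite gain for a finite model set.

**Remark 1.** The deterministic controller stores a vector of future costs, one per model, that some randomized policy can guarantee. At each step it picks an input that does at least as well as the random input for a weighted sum of these costs. The weights decrease with the accumulated residuals. This is an existence argument, and we do not claim an efficient implementation.

## 4 Input-sign uncertainty

### 4.1 Scalar case

Consider $x_{t+1}=ax_t+\sigma u_t+w_t$, with $\sigma\in\{\pm1\}$ and $|u_t|\le ax_t$. The optimal randomized gain found in [1] is $1/(1-a)$ for $a<\frac12$ and $1+2a$ for $a\ge\frac12$. The zero input attains the first value. Certainty equivalence was shown in [1] to attain the second for nonnegative disturbances. That restriction can be removed.

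**Proposition 1.** *Let $z_t^{(\sigma)}=\sum_{s<t}|x_{s+1}-ax_s-\sigma u_s|$, and apply $u_t=-k_tax_t$ with any $k_t\in\arg\min_\sigma z_t^{(\sigma)}$. For both signs and all disturbances that keep the state nonnegative,*
$$\sum_{t=0}^Nx_t\le(1+2a)\Big(x_0+\sum_{t<N}|w_t|\Big).$$

*Proof.* Put $\gamma=1+2a$ and
$$V_t=\max\Big\{x_t-\gamma\min_\sigma z_t^{(\sigma)},\ \gamma x_t-\gamma\max_\sigma z_t^{(\sigma)}\Big\}.$$
Let $z\le z'$ be the two histories at time $t$, and let $v=x_{t+1}$. The new histories are $z+v$ and $z'+|v-2ax_t|$. Since $\gamma\ge1$,
$$V_{t+1}\le\max\big\{\gamma v-\gamma(z+v),\ v-\gamma z'-\gamma|v-2ax_t|\big\}\le\max\{-\gamma z,\ 2ax_t-\gamma z'\}=V_t-x_t.$$
Sum over $t<N$, and use $V_0=\gamma x_0$ and $V_N\ge x_N-\gamma\sum_{t<N}|w_t|$. ∎

### 4.2 Vector-valued case

With the same uncertainty in higher dimensions, the ratio of the two gains is unbounded.

**Theorem 2.** *For plants with $\mathcal M=\{(A,B),(A,-B)\}$, the following statements hold.*

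*(i) If $\gamma_{\rm r}<\infty$, then $\gamma_{\rm d}\le64\gamma_{\rm r}\ln(4\gamma_{\rm r})$.*

*(ii) There are such plants, of growing dimension and with arbitrarily large finite $\gamma_{\rm r}$, for which*
$$\gamma_{\rm d}\ge c\,\gamma_{\rm r}\frac{\ln\gamma_{\rm r}}{(\ln\ln\gamma_{\rm r})^2}.$$

*Proof.* See Appendix C.2. ∎

**Remark 2.** The construction achieves $\gamma_{\rm d}/\gamma_{\rm r}\ge cK$ with $O(K\ln K)$ states. The lower bound applies to every deterministic controller, whatever its memory or probing strategy.

## 5 Fundamental limitations of deterministic policies

The logarithm and the prefactor $M$ in Theorem 1(ii) are both necessary.

**Theorem 3.** *For every $M\ge2$ there are plants with $M$ models, of growing dimension and with arbitrarily large finite $\gamma_{\rm r}$, for which*
$$\gamma_{\rm d}\ge c\,M\gamma_{\rm r}\ln(4M\Delta\gamma_{\rm r}).$$

*Proof.* See Appendix C.3. ∎

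When $\Delta$ is unrestricted, giving up randomization can nearly square the gain.

**Theorem 4.** *There are plants with four models, of growing dimension and with arbitrarily large finite $\gamma_{\rm r}$, for which*
$$\gamma_{\rm d}\ge c\,\frac{\gamma_{\rm r}^2}{\ln\gamma_{\rm r}}.$$

*Proof.* See Appendix C.4. ∎

**Remark 3.** In Theorems 3 and 4, both $A$ and $B$ are uncertain. The plants of Theorem 4 have very large matrix entries. This is unavoidable, because Theorem 1(ii) forces $\ln\Delta$ to be at least of order $\gamma_{\rm r}/\ln\gamma_{\rm r}$ in any such family.

## 6 Conclusion and future work

Randomization does not lower the optimal gain in the scalar problem of [1], but it can do so substantially for other positive systems. With a fixed number of models and $\Delta$ polynomial in $\gamma_{\rm r}$, the largest improvement is a factor of order $\ln\gamma_{\rm r}$. With four models and unrestricted $\Delta$, it is a factor $\gamma_{\rm r}^{1-o(1)}$.

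Three questions remain open:

1. Can the factor $(\ln\ln\gamma_{\rm r})^2$ in Theorem 2 and the factor $\ln\gamma_{\rm r}$ in Theorem 4 be removed?
2. What is the best exponent in Theorem 1(i) for two or three models?
3. How large can the ratio be in a fixed state dimension?

## Appendix A. Minimax dynamic programming

Fix $\gamma>\gamma_{\rm r}$. Let $S(x)$ be the set of $y\in\mathbb R^M$ for which some randomized policy satisfies $J_i^\gamma(\mu,x)\le y_i$ for all $i$. Taking $N=0$ shows that $y\ge\|x\|\mathbf 1$ on $S(x)$.

We use the following standard result [17, Chapter 8]. In a finite-horizon Borel Markov decision problem with bounded rewards, the optimal value is universally measurable. For every $\epsilon>0$, one universally measurable nonrandomized strategy is $\epsilon$-optimal from all initial states.

**Lemma 1.** *The following statements hold for all $x\ge0$.*

*(L1) $\gamma\|x\|\mathbf 1\in S(x)$.*

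*(L2) Let $y\in S(x)$, and let $\pi\in\mathbb R^M$ have positive entries. There are $u\in\mathcal U(x)$ and $q\ge0$ such that*
$$\pi^\top q\le\pi^\top(y-\|x\|\mathbf 1),\qquad q+\gamma\ell(x,u,v)\in S(v)\quad\text{for all }v\ge0.$$

*Proof of (L1).* Choose $\gamma'<\gamma$, $\beta>0$ and $\mu$ with $J_i^{\gamma'}(\mu,0)\le\beta$ for all $i$. The dynamics and constraints are positively homogeneous, so rescaling $\mu$ by $\lambda>0$ replaces $\beta$ by $\lambda\beta$.

Since $\mathcal U(0)=\{0\}$, the disturbance $w_0=x$ takes the state from $0$ to $x$ under every model. The continuation of the rescaled policy from $x$ therefore costs at most $\gamma'\|x\|+\lambda\beta$. For $x\ne0$, take $\lambda=(\gamma-\gamma')\|x\|/\beta$.

For $x=0$, wait for the first nonzero state and then use this policy, which depends on that state in a Borel way. The disturbance that created the state pays for the continuation.

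*Proof of (L2).* Let $\mu$ achieve $y$, and let $\mu^{u,v}$ be its continuation after the history $(x,u,v)$. Define
$$Q_i(u)=\sup_{v\ge0}\big[J_i^\gamma(\mu^{u,v},v)-\gamma\ell_i(x,u,v)\big]\ge0.$$
This is the adversary's value under model $i$ after seeing $u_0=u$, excluding the term $\|x\|$. Let $Q_i^N$ be the same value with horizon $N$ and $\|w_t\|\le N$. Appending zero disturbances never lowers the payoff, so $Q_i^N\uparrow Q_i$.

For fixed $\mu$, the restricted problem is a Borel decision problem on histories with bounded rewards. Its $\epsilon$-optimal strategy agrees almost surely with a Borel strategy when $u_0$ is drawn from $\mu_0$. Hence $\|x\|+\int Q_i^N\,d\mu_0\le y_i$. Monotone convergence gives
$$\int\pi^\top Q\,d\mu_0\le\pi^\top(y-\|x\|\mathbf 1).$$
Choose an admissible $u$ at which the integrand is at most its mean, and put $q=Q(u)$. Then $\mu^{u,v}$ achieves $q+\gamma\ell(x,u,v)$. ∎

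## Appendix B. Auxiliary lemmata

### B.1 Cascades

A *cascade* is a plant whose state coordinates, called *cells*, are arranged in finitely many layers. Layer $0$ is one cell, fed only by the disturbance. The prediction for layer $j+1$ is linear in layer $j$ and in inputs attached to that step, whose bounds depend only on layer $j$. The last layer feeds nothing. The disturbance acts on every cell.

We describe cascades one step at a time. A *carried* cell is copied to the next layer. Other cells, including those called *sensors*, exist for one layer only. A constraint $0\le u\le m$ is the constraint $|u'|\le m/2$ for $u'=u-m/2$. All predictions below are nonnegative for all nonnegative states and admissible inputs, which is equivalent to $A_i\ge|B_i|E$.

For fixed $t$, the contents of layer $j$ at time $t+j$, for $j=0,1,\dots$, form a *wave*. Different waves do not interact. For one wave we write:

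- $\xi_0$ for its content in layer $0$;
- $X$ for the sum of all its contents;
- $W$ for the sum of the absolute disturbances entering it, including $\xi_0$;
- $z_i$ for the accumulated residual of model $i$, which equals $W$ when $i$ is the true model.

The adversary *follows* a model when it sets the next layer equal to that model's prediction.

**Lemma 2.** *For a cascade, the following statements hold.*

*(L1) Suppose a Borel rule for one wave, using finitely many independent coins, gives $\mathbb EX\le\gamma\,\mathbb EW$ under every model and all bounded disturbances that do not anticipate the coins. Then $\gamma_{\rm r}\le\gamma$.*

*(L2) Suppose that, against every deterministic policy and for every $\xi_0>0$, the adversary can choose the contents of one wave so that $X\ge\lambda z_i$ for some $i$. Then $\gamma_{\rm d}\ge\lambda$.*

*Proof.* For (L1), run an independent copy of the rule on each wave. Waves already present at time $0$ are given a zero past. Conditioning on the observed history expresses this as a randomized policy. For any horizon, extend the disturbance by zero and sum the inequalities over the finitely many nonzero waves.

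For (L2), leave all other waves at zero. Since the policy is deterministic, the chosen trajectory is produced by model $i$ and a fixed disturbance sequence of norm $z_i\ge\xi_0$. For $\gamma<\lambda$, its cost is at least $(\lambda-\gamma)\xi_0$, which is unbounded. ∎

In applying (L2), once the adversary has secured a large cell under some model, it follows that model to the end of the cascade.

### B.2 A concentration test

Suppose each model specifies a sign $\beta$. A *gate* with parameter $g$ acts on a cell $m$ and on cells $r_1,\dots,r_\nu$, called *registers*, where $1\le\nu\le g$. It has three steps, and $m$ and the registers are carried through the first two.

1. New cells $e_j$ receive $m/g$, for $j=1,\dots,\nu$.
2. Sensor $j$ receives $2r_j+ge_j$ if $\beta=+$, and $m$ if $\beta=-$.
3. The controller chooses $0\le u\le m$. A cell receives the *penalty*, equal to $g(m-u)$ if $\beta=+$ and to $gu$ if $\beta=-$.

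**Lemma 3.** *Let $m,r_j$ denote the contents at entry, and let $W'$ be the total absolute disturbance inside the gate.*

*(L1) Apart from the penalty, the contents of the gate sum to $O(\nu m+\sum_jr_j+gW')$. For any index $j$ chosen at entry, a deterministic rule keeps the penalty at most $g\,[2(m-r_j)^++3W']$.*

*(L2) If all $r_j\le m/2$, the adversary can obtain a penalty of at least $gm/2$ for one value of $\beta$, with additional residual $2\sum_jr_j/g$.*

*Proof.* The first claim of (L1) follows by adding the displayed contents. For the second, guess the sign whose prediction for sensor $j$ is nearer to the reading. Choose $u$ to make the penalty zero for that sign.

Let primes denote contents after step 1. A wrong guess requires a sensor disturbance of magnitude at least
$$\tfrac12|2r_j'+ge_j'-m'|\ge\tfrac12(2r_j'-m').$$
Thus $2r_j-m\le2W'$, and so $m\le2(m-r_j)^++2W'$. The penalty is at most $g(m+W')$, which proves the bound.

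For (L2), remove $2r_j/g\le m/g$ from each $e_j$. Both signs then predict $m$ at every sensor. The two possible penalties sum to $gm$, and the adversary takes the larger. ∎

## Appendix C. Proof of main results

### C.1 Proof of Theorem 1

Fix $\gamma>\gamma_{\rm r}$, let $x_0=0$, and put
$$X_t=\sum_{s<t}\|x_s\|,\qquad h_{i,t}=1+\sum_{s<t}\ell_i(x_s,u_s,x_{s+1}).$$
Both controllers maintain $y_t\in S(x_t)$, starting from $y_0=0$. They choose $(u_t,q)$ by Lemma 1(L2), observe $x_{t+1}$, and set $y_{t+1}=q+\gamma\ell$. An estimate $X_{N+1}\le Gh_{i,N}$ for all $i$ and $N$ proves $\gamma_{\rm d}\le G$.

*Proof of (i).* Let $G=4M\gamma^2$ and $b_{i,t}=Gh_{i,t}-X_t$. We maintain
$$b_{i,t}>0\ \text{ for all }i,\qquad\Phi_t:=\sum_i\frac{y_{i,t}}{b_{i,t}}\le\frac12.\tag{1}$$
This holds at $t=0$. Assume it at time $t$, write $\chi=\|x_t\|$, and omit the time index.

Before choosing the input, replace $y$ by $\gamma\chi\mathbf 1$ if that lowers $\Phi$. Lemma 1(L1) permits this. Afterwards,
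$$\Phi\le\gamma\chi\sum_i1/b_i.$$
Since $\chi\le y_i\le b_i/2$, we also have
$$\frac{y_i}{b_i}-\frac{y_i-\chi}{b_i-\chi}=\frac{\chi(b_i-y_i)}{b_i(b_i-\chi)}\ge\frac{\chi}{2b_i}.$$
Use the weights $\pi_i=1/(b_i-\chi)$. Then
$$\sum_i\frac{q_i}{b_i-\chi}\le\Phi-\frac\chi2\sum_i\frac1{b_i}\le\Big(1-\frac1{2\gamma}\Big)\Phi\le\frac12-\frac1{4\gamma}.$$
Whatever the next state, $b_{i,t+1}=b_i-\chi+G\ell_i>0$, and
$$\Phi_{t+1}=\sum_i\frac{q_i+\gamma\ell_i}{b_i-\chi+G\ell_i}\le\frac12-\frac1{4\gamma}+\frac{M\gamma}G=\frac12.$$
This proves (1). In particular, $\|x_N\|\le y_{i,N}\le b_{i,N}$, so $X_{N+1}\le Gh_{i,N}$. Let $\gamma\downarrow\gamma_{\rm r}$.

*Proof of (ii).* Put $\theta=1/\ln(4M\Delta\gamma)$, so that $0<\theta<\frac12$. Use the weights $\pi_i=h_{i,t}^{\theta-1}$, and define
$$\Psi_t=\sum_i(X_t+y_{i,t})\,h_{i,t}^{\theta-1}.$$
The choice of input gives $\sum_i(X_{t+1}+q_i)h_{i,t}^{\theta-1}\le\Psi_t$. The weights are nonincreasing in time and $h\mapsto h^\theta$ is concave. Therefore
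$$\Psi_{t+1}\le\Psi_t+\gamma\sum_i\ell_i\,h_{i,t+1}^{\theta-1}\le\Psi_t+\frac\gamma\theta\sum_i\big(h_{i,t+1}^\theta-h_{i,t}^\theta\big).$$
Since $\Psi_0=0$, for every $i$ we obtain
$$X_{N+1}h_{i,N}^{\theta-1}\le\Psi_N\le\frac\gamma\theta\sum_jh_{j,N}^\theta.$$
The triangle inequality gives $h_{j,N}\le h_{i,N}+\Delta X_{N+1}$. Hence $\rho=X_{N+1}/h_{i,N}$ satisfies
$$\rho\le\frac{M\gamma}\theta(1+\Delta\rho)^\theta.$$
Write $\rho=M\gamma s/\theta$. If $s>1$, then $\Delta\rho\ge1$, and
$$s\le(2M\Delta\gamma)^\theta\,\theta^{-\theta}s^\theta\le e^{1+1/e}s^{1/2}.$$
Thus $s\le e^{2+2/e}<16$. Let $\gamma\downarrow\gamma_{\rm r}$. ∎

### C.2 Proof of Theorem 2

*Proof of (i).* Let $\gamma>\gamma_{\rm r}$. Lemma 1(L1), applied for one step without disturbance, gives $\mathbb E\|Ax\pm Bu_0\|\le\gamma\|x\|$. Averaging over the signs yields $\|Ax\|\le\gamma\|x\|$. Every admissible input satisfies $|Bu|\le Ax$, so $\Delta\le2\gamma_{\rm r}$. Now apply Theorem 1(ii) with $M=2$.

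*Proof of (ii).* Fix an integer $K\ge2$ and put
$$T=\lceil K\ln K\rceil,\quad\varepsilon=\frac1{2T},\quad P=\frac K\varepsilon,\quad R=KP^2,\quad g=(4R)^{T+1}.$$
We construct a cascade with $\gamma_{\rm r}=O(g)$ and $\gamma_{\rm d}\ge cKg$.

**Construction.** Let $\sigma$ be the unknown sign. We use two devices.

A *fine* is a cell whose content is multiplied by $g$ in the next step and placed in a cell that feeds nothing.

A *probe of size $y$*, where $y$ is a nonnegative linear combination of cells, is an input $|p|\le y$ with a sensor receiving $y+\sigma p$. The two predictions differ by at most $2y$. If the controller takes $p=y$ and estimates the sign by the nearer prediction, a wrong estimate requires a sensor disturbance of magnitude at least $y$.

The first step creates $m=K\xi_0$. Then, for $t=1,\dots,T$, stage $t$ consists of eight steps.

1. Probe with size $R^tm/K$.
2. Choose $|u|\le m$. Create $a_1=PR^t(m-\sigma u)$ and $b=PR^tm$, and replace $m$ by $m+\sigma u$.
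3. Probe with size $b$.
4. Choose $|v|\le b$. Create $a_2=b+\sigma v$, a fine $(b+\sigma v)/P$, and two cells $e_1,e_2$ with prediction zero.
5. Replace $a_j$ by $a_j+KPe_j$, for $j=1,2$.
6. Probe with size $a_1+a_2+b$.
7. Write $d=(1-\varepsilon)b$. Choose $|u_0|\le d$ and $|u_j|\le a_j$, for $j=1,2$. Create the cell $f=Kb$, two sensors $P(a_j+d+\sigma(u_j-u_0))$, and the fine
$$(d+\sigma u_0)+(a_1+\sigma u_1)+(a_2+\sigma u_2).$$
8. Choose $|v'|\le f$ and create the fine $f+\sigma v'$.

Except where replaced, $m$ is carried throughout, and $a_1,a_2,b$ are carried until their use in step 7. After stage $T$, the cell $m$ itself is a fine. The sign multiplies every input and appears nowhere else, so the model set is $\{(A,B),(A,-B)\}$. There are $O(T)$ cells.

**Deterministic policies.** The adversary follows $\sigma=+$ as long as $|u|\le\varepsilon m$ in step 2. During this time,
$$K\xi_0/2\le m\le2K\xi_0,\qquad z_+=\xi_0.$$
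If this lasts through all stages, the final fine is at least $Kz_+/2$.

Otherwise, let $t$ be the first stage with $|u|>\varepsilon m$. Put $s=R^tm$, using the content of $m$ before step 2. In an earlier stage $t'$, all model-dependent predictions were $O(P^2R^{t'}K\xi_0)=O(R^{t'+1}\xi_0)$. Including the current probe, both models therefore have residual
$$O(R^t\xi_0)=O(s/K)$$
before step 2.

The adversary now follows the sign $\sigma$ for which $\sigma u>\varepsilon m$. This gives $b=Ps$ and $a_1<d$.

If $a_2>d$ in step 4, the fine is at least $s/2\ge cKz_\sigma$. If not, the adversary injects $e_j=(d-a_j)/(KP)$, at a total cost of at most $2s/K$. After step 5 we have $a_1=a_2=d$.

If the fine in step 7 is at least $s$, it is again at least $cKz_\sigma$. Otherwise, each of its three nonnegative terms is below $s$, so $|u_j-u_0|\le s$. The two predictions for each sensor then differ by at most $2Ps=2b$. All other predictions in steps 2–7 differ between the signs by $O(b)$. Hence *both* models have residual $O(b)$ before step 8. The two possible fines in that step sum to $2Kb$, and the adversary follows the sign with the larger one.

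In every case, some model has a fine at least $cK$ times its residual. Lemma 2(L2) gives $\gamma_{\rm d}\ge cKg$.

**A randomized policy.** Under any policy, $m\le2^TKW$. Every cell, other than the multiplied fines, has content $O(2^TR^{T+1}W)$. These cells sum to $O(gW)$. It therefore suffices to make the expected sum of the fines $O(\mathbb EW)$. Disturbances added directly to fines contribute at most $W$, so we bound their predictions.

Use every probe at full size, and let $\hat\sigma$ be the estimate from the latest probe. Let $m_{t-1}$ and $m_t$ be the contents of $m$ at the start and end of stage $t$. Let $W_t$ be the total absolute disturbance in that stage.

*Step 2.* Toss a coin with success probability $1/K$. If it succeeds and $m\le2m_{t-1}$, apply $u=-\hat\sigma m$. Otherwise apply $u=0$.

If $m>2m_{t-1}$, then $m\le2W_t$. If $m\le2m_{t-1}$ and $\hat\sigma\ne\sigma$, the magnitude $\omega_t$ of the sensor disturbance in step 1 satisfies
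$$s:=R^tm\le2K\omega_t,\tag{2}$$
and again $m\le2W_t$. In the remaining case, a successful coin makes the prediction for $m$ zero. Thus
$$m_t\le\mathbf 1_{\{\text{coin fails}\}}\,m_{t-1}+5W_t.$$
The coin is independent of $m_{t-1}$, and $(1-1/K)^T\le1/K$. Hence $\mathbb Em_T=O(\mathbb EW)$, which bounds the final fine.

The event $\sigma u>0$ requires both the situation in (2) and a successful coin. That coin is tossed after $\omega_t$ and $s$ are determined. Therefore
$$\mathbb E\big[s\,\mathbf 1_{\{\sigma u>0\}}\big]\le2\,\mathbb EW_t.\tag{3}$$

*Step 4.* If $a_1\ge(1-\varepsilon/2)b$, apply $v=-\hat\sigma b$. The fine is zero unless the estimate is wrong. In that case $b\le W_t$, so the fine is $O(W_t)$.

Otherwise apply $v=0$, with fine $b/P\le s+W_t$. If $\sigma u\le0$ in step 2, then $a_1\ge b-W_t$. This implies $\varepsilon b\le2W_t$, and hence $b/P\le2W_t/K$.

The fine in step 4 is thus at most $s\mathbf 1_{\{\sigma u>0\}}+O(W_t)$. By (3), its expectation is $O(\mathbb EW_t)$.

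*Step 7.* With either choice in step 4, the predictions satisfy $\max_ja_j\ge(1-\varepsilon/2)b$. Step 5 adds nonnegative amounts. Before step 7 we therefore have
$$\max_ja_j\ge(1-\varepsilon/2)b-W_t.\tag{4}$$
Let $j$ attain the maximum. Set $d'=d$ if $|a_j-d|\ge\varepsilon b/4$, and $d'=d-\varepsilon b/2$ otherwise. Then $0\le d'\le d$ and $|a_j-d'|\ge\varepsilon b/4$. Apply
$$u_0=-\hat\sigma d',\qquad u_1=-\hat\sigma a_1,\qquad u_2=-\hat\sigma a_2.$$
If the estimate is wrong, then $a_1+a_2+b\le W_t$, and the fine is at most $2W_t$. If it is right, the fine is $d-d'$. This is nonzero only when $a_j<(1-3\varepsilon/4)b$. By (4), we then have $\varepsilon b<4W_t$, so the fine is again at most $2W_t$.

*Step 8.* The two predictions for sensor $j$ differ by $2P|a_j-d'|\ge Kb/2$. Estimate the sign by the nearer one, and choose $v'$ to cancel $f$ for that sign. A wrong estimate requires a sensor disturbance of magnitude at least $Kb/4$. In that case $f\le4W_t$, and the fine is at most $8W_t$.

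Summing over stages and applying Lemma 2(L1) gives $\gamma_{\rm r}=O(g)$.

**Conclusion.** We have $\gamma_{\rm d}/\gamma_{\rm r}\ge cK$ and $\ln\gamma_{\rm r}=O(K\ln^2K)$. Theorem 1(i) shows that $\gamma_{\rm r}\to\infty$ with $K$. Since $y/\ln^2y$ is increasing for large $y$, it follows that $K\ge c\ln\gamma_{\rm r}/(\ln\ln\gamma_{\rm r})^2$ for large $K$. ∎

### C.3 Proof of Theorem 3

Fix an integer $T\ge\log_2M$, and put $H=MT2^T$ and $g=MTH$. Model $1$ has $\beta=+$, and all other models have $\beta=-$.

**Construction.** The first step creates $m=H\xi_0$ and a register $r_0=H\xi_0$. The cell $m$ and all registers are carried. Round $t$, for $t=1,\dots,T$, has $M+1$ steps.

- First there are $M$ sensors. Under model $i$, sensor $i$ receives $2^tm/H$, and the others receive zero.
- Then, for $j=1,\dots,M$ in turn, a register $r_{t,j}$ is opened. The controller may move any part of each older register into it. Nothing can be moved into it later.

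After round $T$, apply the gate to $m$ and the $MT$ registers $r_{t,j}$. In the gate's last step, one more cell receives, under model $i$, the *settlement*
$$(M-1)Tg\sum_{t=1}^T\frac{2^tr_{t,i}}H.\tag{5}$$
Each coefficient in (5) is at most $g$. Inspection of the other model-dependent steps gives $\Delta=O(g)$.

**Deterministic policies.** The adversary never disturbs $m$ or the registers, so the registers sum to $m=H\xi_0$. At a sensing step, it follows model $i$ if some $r_{\tau,i}$ exceeds $m/2$. There is at most one such register. If there is none, it follows model $1$. Round $t$ adds at most $2^{t+1}\xi_0$ to any residual.

Suppose that $r_{\tau,i}>m/2$ after round $T$. Registers do not increase after opening, so model $i$ was followed in every round after $\tau$. Hence $z_i\le2^{\tau+2}\xi_0$. Following this model through the gate gives a settlement of at least $(M-1)Tg\,2^{\tau-1}\xi_0$.

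Otherwise, Lemma 3(L2) gives a penalty of at least $gH\xi_0/2$ for a model with residual at most
$$\xi_0+(2^{T+2}-4)\xi_0+2H\xi_0/g\le2^{T+2}\xi_0.$$
In both cases, Lemma 2(L2) yields
$$\gamma_{\rm d}\ge(M-1)Tg/8.$$

**A randomized policy.** In round $t$, let $\hat\imath_t$ be the index of a largest sensor reading. With probability $1/t$, choose $j\ne\hat\imath_t$ uniformly, and move the entire contents of all older registers into $r_{t,j}$ when it opens. Make no other moves. Let $r_{\tau,I}$ be the last register chosen, and use it in Lemma 3(L1).

After the last move, the register vector is within distance $W$ of the vector with $H\xi_0$ in position $(\tau,I)$ and zeros elsewhere. At entry to the gate, $m-r_{\tau,I}\le W$. The penalty is therefore at most $5gW$. There are $O(MT)$ layers, so all contents other than the settlement sum to
$$O\big(MT(H\xi_0+W)+gW\big)=O(gW).$$

Under model $i$, the settlement is at most
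$$gW+(M-1)Tg\,2^\tau\xi_0\mathbf 1_{\{I=i\}}.$$
Given the past through the readings of round $t$, the event $\{\tau=t,\ I=i\}$ has probability
$$\frac1t\cdot\frac{\mathbf 1_{\{\hat\imath_t\ne i\}}}{M-1}\prod_{s=t+1}^T\Big(1-\frac1s\Big)=\frac{\mathbf 1_{\{\hat\imath_t\ne i\}}}{(M-1)T}.$$
If $\hat\imath_t\ne i$, the sensor disturbance in round $t$ has norm at least $2^tm/H\ge2^t\xi_0-2^tW/H$. Since $H\ge2^{T+1}$,
$$\sum_t2^t\xi_0\mathbf 1_{\{\hat\imath_t\ne i\}}\le2W.$$
The expected settlement is thus at most $3g\,\mathbb EW$. Lemma 2(L1) gives $\gamma_{\rm r}=O(g)$.

**Conclusion.** Since $T\ge\log_2M$, we have $\ln(4M\Delta\gamma_{\rm r})=O(T)$. Together with $M-1\ge M/2$, this proves the inequality. Theorem 1(i) shows that $\gamma_{\rm r}\to\infty$ with $T$. ∎

### C.4 Proof of Theorem 4

Fix an integer $L\ge1$, and put $K=2^L$, $g=KL$ and $R=9K$. The models are indexed by two signs $(\alpha,\beta)$.

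**Construction.** The cascade has $L$ consecutive blocks, indexed by $k=1,2,4,\dots,K/2$. Block $k$ has a fixed sign $\alpha_k$, and these signs alternate. Each block has an input cell $\xi$ and an output cell $\xi'$, which is the next block's input. The first input is $\xi_0$. The last output is multiplied by $g$ into a final cell.

Block $k$ first creates $m=r_0=K\xi/k$ and $\xi'=0$. These cells and all new registers are carried. There are $T=kL$ rounds, and round $t$ has two steps.

1. The controller chooses $0\le p\le m$. A sensor receives $R^tp/K$ if $\alpha\ne\alpha_k$, and zero otherwise.
2. The controller moves an amount $0\le q\le r_0$ from $r_0$ into a new register $r_t$. If $\alpha\ne\alpha_k$, the amount $8kR^tq/K$ is added to $\xi'$.

The block ends with a gate on $m,r_1,\dots,r_T$, through which $\xi'$ is carried. The penalty is replaced by zero when $\alpha\ne\alpha_k$. Note that $T\le g$. Within a block, write $\zeta=\xi/k$.

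**Deterministic policies.** The adversary maintains the following invariant at the start of block $k$:
$$z_{(\alpha,\beta)}\le\xi/k\ \text{ if }\alpha=\alpha_k,\qquad z_{(\alpha,\beta)}\le2\xi\ \text{ otherwise}.\tag{6}$$
It holds for $k=1$. The adversary follows $\alpha_k$ as long as $q\le K\zeta/2$.

Suppose this lasts for all $T$ rounds. Lemma 3(L2) gives a penalty of at least $gK\zeta/2$ for a model $(\alpha_k,\beta)$ with residual at most $\zeta+2K\zeta/g\le3\zeta$. The ratio is at least $gK/6$.

Otherwise, let $t$ be the first round with $q>K\zeta/2$. The adversary sets
$$\xi'=8kR^tq/K>4kR^t\zeta$$
and sets all other cells of that layer to zero. For the models with $\alpha\ne\alpha_k$, this step costs $2K\zeta$. Their total residual is at most
$$2k\zeta+(1+4k)\sum_{s=1}^{t-1}R^s\zeta+R^t\zeta+2K\zeta\ \le\ (R^t+9KR^{t-1})\zeta\ =\ 2R^t\zeta\ \le\ \frac{\xi'}{2k}.$$
The other two models have residual at most $\zeta+2K\zeta+\xi'\le2\xi'$. All predictions agree during the rest of the block. Hence (6) holds with $2k$ in place of $k$.

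If every block ends in this second way, some model has residual at most $\xi'/K$, while the final cell contains $g\xi'$. Lemma 2(L2) gives
$$\gamma_{\rm d}\ge gK/6=g^2/(6L).$$

**A randomized policy.** The controller begins each block active. While active, it proceeds as follows in round $t$.

- If $m<K\zeta/2$, it retires. Otherwise it applies $p=K\zeta/2$.
- If the reading exceeds $R^t\zeta/4$, it retires.
- If it has not retired, it tosses a coin with success probability $1/k$. On success it applies $q=\min\{r_0,K\zeta\}$ and retires. On failure it applies $q=0$.

After retiring, it applies zero inputs until the gate. There it uses Lemma 3(L1) with the register it filled, or with $r_1$ if it filled none.

Let $W_k$ be the total absolute disturbance in the block, excluding its input cell. Let $Y$ be the amount added to $\xi'$ through step 2. The output cell never exceeds $Y+W_k$, so its contents sum to $O(g(Y+W_k))$. The cell $m$, the registers, and the gate without its penalty contribute
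$$O(TK\zeta+gW_k)=O(g(\xi+W_k)).$$
It remains to bound $Y$, the sensors of the rounds, and the penalty.

*Case $\alpha=\alpha_k$.* Here $Y=0$, and the sensors contain only disturbances. There are three possibilities.

- If a register $r_t$ was filled, then $m-r_t\le W_k$ at entry to the gate. The penalty is at most $5gW_k$.
- If the controller retired without filling one, then $W_k\ge K\zeta/2$. The penalty is at most $g(K\zeta+W_k)\le3gW_k$.
- Otherwise all $T$ coins failed. Given the past at the start of the block, this has probability at most $(1-1/k)^{kL}\le1/K$.

The expected penalty is therefore $O(g\,\mathbb E[\xi+W_k])$.

*Case $\alpha\ne\alpha_k$.* Here there is no penalty. Let $D_t$ be the event that a coin is tossed in round $t$. On $D_t$, a prediction $R^t\zeta/2$ was reduced to a reading of at most $R^t\zeta/4$. Hence
$$\sum_tR^t\zeta\,\mathbf 1_{D_t}\le4W_k.$$
A nonzero $p$ in round $t+1$ requires $D_t$. The sensor predictions thus sum to at most $R\zeta/2+2RW_k=O(g(\xi+W_k))$. Each coin is independent of the past, so
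$$\mathbb EY\le\frac1k\cdot8k\ \mathbb E\sum_tR^t\zeta\,\mathbf 1_{D_t}\le32\,\mathbb EW_k.$$

In both cases, the block has expected total content $O(g\,\mathbb E[\xi+W_k])$, and its output satisfies $\mathbb E\xi'\le33\,\mathbb EW_k$. This last bound does not involve the block's input, so constants do not accumulate along the cascade. Summing over the blocks and the final cell gives $\mathbb EX=O(g\,\mathbb EW)$. Thus $\gamma_{\rm r}=O(g)$.

**Conclusion.** Theorem 1(i) gives $\gamma_{\rm r}^2\ge gK/96\ge K^2/96$. Hence $\gamma_{\rm r}\to\infty$ and $L=O(\ln\gamma_{\rm r})$ for large $L$. It follows that $\gamma_{\rm d}\ge g^2/(6L)\ge c\gamma_{\rm r}^2/\ln\gamma_{\rm r}$. ∎
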